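# The Optimal Variance of Score Targets for Diffusion Bridges Is Twice the Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion bridges can be learned by regressing a control against a random target computed along one simulated trajectory. Malliavin calculus supplies infinitely many such targets, and it has been unclear how small their variance can be made. We determine the optimum for small random perturbations of a flow with a hyperbolic attractor, over horizons on which the true score is negligible. Among all unbiased targets that inspect the drift only near the trajectory and satisfy a crude moment bound, the least variance per unit time is twice the sum of the positive Lyapunov exponents. For the physical measure, this is twice the Kolmogorov–Sinai entropy. The lower bound allows anticipating weights and derivatives of every order. It is attained by a first-order Bismut–Elworthy–Li target whose weighting is an explicit Gramian. The same constant governs denoising score matching. Within the Bismut–Elworthy–Li family, the lower bound holds at every noise level and without hyperbolicity.

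## 1. Introduction

**Regression Targets.** Consider the diffusion
$$
dX_t=b(X_t)\,dt+\sqrt\varepsilon\,\sigma(X_t)\,dB_t \tag{1}
$$
in $\mathbb R^n$, with transition density $p_t(x,y)$. Conditioning it on its endpoint requires the score $\nabla_x\log p_T(x,y)$. Pidstrigach et al. (2025) learn this score by least squares, using the Bismut–Elworthy–Li (BEL) target
$$
S^\alpha=\varepsilon^{-1/2}(\alpha_T-\alpha_0)^{-1}\int_0^T\alpha_t'\,J_t^\top\sigma(X_t)^{-\top}dB_t,
\qquad \mathbb E[S^\alpha\mid X_T]=\nabla_x\log p_T(x,X_T). \tag{2}
$$
Here $J_t=\nabla_xX_t$, and $\alpha$ is a free matrix-valued weighting. The same target serves every observation $Y=G(X_T)$, however singular.

**The Variance Problem.** The choice of $\alpha$ strongly affects their experiments, and their analysis of it is confined to one-dimensional Brownian motion. This leaves two questions. Which $\alpha$ is best for a nonlinear system? Could an entirely different formula do better?

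**Locality.** The second question needs a model of computation, since the exact score is itself a target with zero conditional variance (Fournié et al., 2001). What makes Malliavin weights usable is that they only consult the drift along the simulated path. We take this property as the definition and optimise over all targets that have it.

**A Linear Analogy.** For $dX_t=\lambda X_t\,dt+\sqrt\varepsilon\,dB_t$, the score satisfies
$$
\varepsilon\,\mathbb E|\partial_x\log p_T|^2=\frac{2\lambda}{1-e^{-2\lambda T}}\longrightarrow 2\max(\lambda,0).
$$
An unstable system thus remembers its initial condition. A chaotic system stretches in the same way, but it also folds, and folding erases the memory. We show that a local target cannot detect the folds. It must stay as large as in the unstable linear system, although its conditional mean is now negligible.

**Outline and Contributions.**

- In Section 2 we identify the least variance of all local targets and construct an $\alpha$ that attains it (Theorem 2.2).
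- In Section 3 we prove the lower bound for every predictable $\alpha$, at any noise level and without hyperbolicity.
- In Section 4 we obtain the same optimal constant for the marginal score.

## 2. Setting and Main Result

Throughout, $0<\varepsilon\le1$. The coefficients $b$ and $\sigma$ are smooth, with bounded derivatives of all positive orders. We assume that $\sigma$ and $\sigma^{-1}$ are bounded and that $z\cdot b(z)\le C-c|z|^2$. The constants $c,C>0$ do not depend on $\varepsilon$ or $T$.

Let $\varphi_t$ be the flow of $b$, and put $\Phi_t=\nabla\varphi_t$. For a matrix $J$, let $\|\wedge J\|$ be the product of its singular values that exceed one. For a $\varphi$-invariant probability measure $\mu$, the mean sum of the positive Lyapunov exponents is
$$
\lambda^+(\mu)=\lim_{t\to\infty}\frac1t\int\log\|\wedge\Phi_t\|\,d\mu .
$$

Like (2), a target should be valid for a whole class of drifts. Let $\mathcal B$ consist of the smooth time-dependent drifts $a$ with $|\nabla a|\le1+\sup|\nabla b|$ and $\|a\|_k<\infty$ for all $k$. Here $\|a\|_k$ is the supremum of $(1+|z|)^{-1}|\partial a_t(z)|$ over all space-time derivatives $\partial$ of order at most $k$. Write $\mathbb P^a$ for the law of (1) with drift $a$ and $X_0=x$, and $p^a$ for its transition density.

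The *noise* of a path $\omega$ is $W_t=\omega_t-\omega_0-\int_0^ta_s(\omega_s)\,ds$. The path is *$\eta$-quiet for $a$* if $|W_t-W_s|\le\eta$ whenever $|t-s|\le1$. Set $r=\varepsilon^{1/3}$.

**Definition 2.1.** A *local target* assigns, measurably, to each small $\varepsilon$, horizon $T\ge1$, initial state $x$ and drift $a\in\mathcal B$ an $\mathbb R^n$-valued path functional $S^a$ with three properties.

- **(T1) Unbiasedness.** $\mathbb E^a[S^a\mid X_T]=\nabla_x\log p^a_T(x,X_T)$.
- **(T2) Locality.** $S^a=S^{a'}$ almost surely on the set of paths $\omega$ that are $\varepsilon^{2/5}$-quiet for $a$ and for which $a=a'$ on the tube $\{(t,z):|z-\omega_t|\le r\}$.
- **(T3) Moment bound.** For some fixed $k$, $\ \mathbb E^a|S^a|^2\le\big((1+|x|)(1+\|a\|_k)/\varepsilon\big)^k e^{kT}$.

The tube is much wider than the noise scale $\sqrt\varepsilon$. A local target may anticipate, use $X_T$, invert the Malliavin matrix, and evaluate derivatives of any order anywhere in the tube. It may even be tuned to $b$. Independent auxiliary randomness does not help, because averaging it out lowers the variance.

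**Assumption H.** The flow has a hyperbolic attractor $\Lambda$ without equilibria. In particular, $\Lambda$ is compact and attracts a neighbourhood. It carries an invariant splitting $E^s\oplus\mathbb Rb\oplus E^u$, with $E^s$ uniformly contracted and $E^u$ uniformly expanded.

Let $S_s$ be the target for the drift $b$ applied to the path on $[s,T]$. Let $Y=G(X_T)$, where $G$ may involve independent noise. The total variance of the target is the minimum of the regression loss,
$$
\mathcal V(S)=\min_u\ \varepsilon\,\mathbb E\int_0^{T-1}\big|\sigma(X_s)^\top\big(u_s(X_s;Y)-S_s\big)\big|^2ds. \tag{3}
$$
The norm is the one that appears in Girsanov's theorem. We omit the last unit of time, where the bridge score itself has infinite energy.

Finally, define the Gramian of the noise-free forecast and its inverse,
$$
\Gamma_t(x)=\int_0^t\Phi_s(x)^{-1}\,\sigma\sigma^\top(\varphi_sx)\,\Phi_s(x)^{-\top}ds,
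\qquad \Pi_t=\Gamma_t^{-1}\ \searrow\ \Pi\quad(t\to\infty).
$$
Let $S^*$ be the target (2) with
$$
\alpha_t=\Gamma_{t\wedge\tau}(x),\qquad \tau=\min\{T,\log\log(1/\varepsilon)\}. \tag{4}
$$
For a general drift $a$, the Gramian is built from the flow of $a$.

**Theorem 2.2.** *Under Assumption H there is $\theta>0$ with the following property. Let $\varepsilon\to0$ and $\log(1/\varepsilon)\ll T\le\varepsilon^{-\theta}$. Suppose that $\mathbb E|X_0|^2$ is bounded, that $\operatorname{dist}(X_0,\Lambda)\to0$ in probability, and that $T^{-1}\int_0^T\operatorname{Law}(X_s)\,ds$ converges weakly to $\mu$. Then, for every observation operator $G$:*

1. *Every local target $S$ satisfies*
$$
\liminf_{\varepsilon\to0}\frac{\mathcal V(S)}T\ \ge\ 2\lambda^+(\mu).
$$
2. *The target $S^*$ is local, and $\mathcal V(S^*)/T\to2\lambda^+(\mu)$.*

**Remark 2.3 (Entropy).** The averaged laws always converge along subsequences. If $\mu$ is the Sinai–Ruelle–Bowen (SRB) measure of $\Lambda$, then $\lambda^+(\mu)$ is its Kolmogorov–Sinai entropy (Bowen & Ruelle, 1975). This is the physically relevant case, since the SRB measure is the zero-noise limit of stationary laws that concentrate on $\Lambda$ (Kifer, 1988). We use these two facts only to interpret the constant.

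### 2.1. Gramians and Lyapunov Exponents

We treat two stationary situations together.

- In case (i), $X$ is the stationary solution of (1) for a fixed $\varepsilon$.
- In case (ii), $X_t=\varphi_t(X_0)$, where $X_0$ has an invariant law $\mu$.

In both cases let $J_{t|s}$ be the Jacobian from time $s$ to time $t$, and set
$$
\lambda^+=\lim_{t\to\infty}\frac1t\,\mathbb E\log\|\wedge J_{t|0}\|,\qquad
\Gamma_{s,T}=\int_s^TJ_{t|s}^{-1}\,\sigma\sigma^\top(X_t)\,J_{t|s}^{-\top}dt .
$$

**Proposition 2.4.** *The function $g(T)=\mathbb E\operatorname{tr}\big(\sigma(X_0)^\top\Gamma_{0,T}^{-1}\sigma(X_0)\big)$ decreases to a limit that is at least $2\lambda^+$. In case (ii) equality holds, that is,*
$$
\int\operatorname{tr}(\sigma^\top\Pi\sigma)\,d\mu=2\lambda^+(\mu).
$$

The proof is in Appendix A.1. The next statement also needs no hyperbolicity.

**Proposition 2.5.** *The target $S^*$ is local. For the drift $b$, we have $\varepsilon\,\mathbb E[S^*S^{*\top}]=\Pi_\tau(x)+o(1)$, uniformly in $x$ and $T\ge1$.*

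*Proof.* The weighting (4) is deterministic given $x$, so (T1) is formula (2). Property (T3) follows from $\Pi_\tau\le\Pi_1\le C$ and $|\alpha'_t|+\mathbb E|J_t|^2\le Ce^{C\tau}$ for $t\le\tau$.

On an $\varepsilon^{2/5}$-quiet path, Gronwall's inequality keeps the forecast within $Ce^{C\tau}\varepsilon^{2/5}<r$ of the path up to time $\tau$. This gives (T2).

For the drift $b$, both $X_t-\varphi_tx$ and $J_t-\Phi_t$ are $O(\sqrt\varepsilon\,e^{C\tau})$ in $L^4$ for $t\le\tau$. Since $e^{C\tau}$ is at most polylogarithmic in $1/\varepsilon$,
$$
\sqrt\varepsilon\,S^*=\Pi_\tau\int_0^\tau\Phi_t^{-1}\sigma(\varphi_tx)\,dB_t+o(1)\quad\text{in }L^2 .
$$
The leading term has covariance $\Pi_\tau\Gamma_\tau\Pi_\tau=\Pi_\tau$. ∎

### 2.2. Local Targets Cannot See Folds

The central step is a lower bound for each initial state and each direction.

**Proposition 2.6.** *Under Assumption H, the function $\Pi$ is continuous on $\Lambda$, and every local target satisfies*
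$$
\varepsilon\,\mathbb E\big[(v\cdot S)^2\big]\ge v^\top\Pi(z)v-o(1).
$$
*Here $z$ is a point of $\Lambda$ nearest to $x$. The error is uniform over $|v|\le1$, $\operatorname{dist}(x,\Lambda)\le r$ and $\log(1/\varepsilon)\le T\le\varepsilon^{-\theta}$.*

The proof occupies Appendices A.2–A.4, and its idea is as follows. The likely paths from $x$ to a given endpoint form many well-separated bundles, which we call *branches*. Unbiasedness for $b$ only constrains the average of $S$ over all branches together.

Now fix one branch and replace $b$, outside a tube around it, by its linearisation. This removes all the other branches, and a local target cannot notice the change. Unbiasedness for the modified drift therefore determines the average of $S$ on that single branch.

The target is thus effectively unbiased for a richer observation, consisting of the endpoint and the branch. That observation reveals the unstable component of the early noise, which forces the stated second moment.

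### 2.3. Proof of the Main Result

We first show that the true score carries little energy.

**Lemma 2.7.** *If $\mathbb E|X_0|^2\le C$, then for all $T\ge1$,*
$$
\varepsilon\,\mathbb E\int_0^{T-1}\big|\sigma^\top\nabla_x\log p_{T-s}(X_s,X_T)\big|^2ds\le n\log(1/\varepsilon)+C.
$$

*Proof.* By Doob's $h$-transform and Girsanov's theorem, half the left side is the mean relative entropy on $[0,T-1]$ of the bridge with respect to the unconditioned process. This equals
$$
\mathbb E\log p_1(X_{T-1},X_T)-\mathbb E\log p_T(X_0,X_T).
$$
The second contribution is a differential entropy. It is at most $C$ because $\mathbb E|X_T|^2\le C$.

For the first, the Fokker–Planck equation gives $\frac d{dt}\|p_t\|_2^2\le-c\varepsilon\|\nabla p_t\|_2^2+C\|p_t\|_2^2$. Nash's inequality then yields $\|p_1(x,\cdot)\|_2^2\le C\varepsilon^{-n/2}$. Finally, $\int p_1\log p_1\le\log\|p_1\|_2^2$ by Jensen's inequality. ∎

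*Proof of Theorem 2.2.* The minimiser in (3) is $\mathbb E[S_s\mid X_s,Y]$. By (T1) and Jensen's inequality, its energy is at most the quantity in Lemma 2.7. Hence
$$
\mathcal V(S)=\int_0^{T-1}\varepsilon\,\mathbb E|\sigma(X_s)^\top S_s|^2ds-O(\log(1/\varepsilon)). \tag{5}
$$
The measure $\mu$ is invariant, since $T\to\infty$ and $X_{s+t}-\varphi_t(X_s)\to0$ in probability for fixed $t$, uniformly in $s$. By (8) and (9) below, $\operatorname{dist}(X_s,\Lambda)\le r$ for all $s\in[C\log(1/\varepsilon),T]$ with probability tending to one. In particular, $\mu(\Lambda)=1$.

Let $F$ be a bounded continuous extension of $\operatorname{tr}(\sigma^\top\Pi\sigma)$ from $\Lambda$ to $\mathbb R^n$. Condition on $X_s$ and apply Proposition 2.6 to the columns of $\sigma(X_s)$. This gives
$$
\varepsilon\,\mathbb E|\sigma(X_s)^\top S_s|^2\ge\mathbb EF(X_s)-o(1)
$$
uniformly for $C\log(1/\varepsilon)\le s\le T-\log(1/\varepsilon)$. The excluded times are a vanishing fraction of $[0,T]$. Part 1 now follows from (5) and Proposition 2.4.

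For part 2, fix $t\ge1$. Proposition 2.5 and the monotonicity of $\Pi_\tau$ give
$$
\limsup_{\varepsilon\to0}\frac{\mathcal V(S^*)}T\le\int\operatorname{tr}(\sigma^\top\Pi_t\sigma)\,d\mu,
$$
because the integrand is bounded and continuous. Let $t\to\infty$ and apply Proposition 2.4 and part 1. ∎

## 3. On the Choice of $\alpha$ for General Dynamics

### 3.1. A Lower Bound at Every Noise Level

Within the BEL family, neither small noise nor Assumption H is needed. Write $\lambda^+_\varepsilon$ for the quantity $\lambda^+$ in case (i) of Section 2.1.

**Theorem 3.1.** *Let $X$ be stationary and let $T>0$. Let $\alpha$ be a matrix-valued process with predictable derivative, such that $\alpha_T-\alpha_0=\mathrm{Id}$ almost surely and the integrand in (2) is square integrable. Then*
$$
\varepsilon\,\mathbb E|\sigma(X_0)^\top S^\alpha|^2\ge2\lambda_\varepsilon^+ .
$$

*Proof.* Put $K_t=\sigma(X_t)^{-1}J_t(\alpha_t')^\top$. Then $\sqrt\varepsilon\,S^\alpha=\int K_t^\top dB_t$ and $\int_0^TJ_t^{-1}\sigma K_t\,dt=\mathrm{Id}$. For all vectors $q$ and $v$, pathwise,
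$$
2q\cdot v=2\int_0^T(\sigma^\top J_t^{-\top}q)\cdot K_tv\,dt\le q^\top\Gamma_{0,T}\,q+\int_0^T|K_tv|^2dt .
$$
Choosing $q=\Gamma_{0,T}^{-1}v$ gives $\int|K_tv|^2dt\ge v^\top\Gamma_{0,T}^{-1}v$. Sum over the columns $v$ of $\sigma(X_0)$. Itô's isometry and Proposition 2.4 finish the proof. ∎

By Lemma 2.7, over long horizons almost all of this second moment is variance.

Suppose that the stationary laws converge to $\mu$ as $\varepsilon\to0$, and let $T\to\infty$. The upper bound for $S^*$ in the proof of Theorem 2.2 did not use hyperbolicity. Hence (4) is asymptotically optimal among predictable weightings whenever $\lambda^+_\varepsilon\to\lambda^+(\mu)$.

### 3.2. Comparison of Weightings

Take $\sigma=\mathrm{Id}$, and let $\lambda_1\ge0$ be the top Lyapunov exponent of the stationary diffusion. Subadditivity and Jensen's inequality give $\mathbb E|J_t|^2\ge e^{2\lambda_1t}$. We compare $\varepsilon\,\mathbb E|S^\alpha|^2$ for three weightings of Pidstrigach et al. (2025) and for (4).

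**BEL first.** With a short initial window $\Delta$, the value is asymptotic to $n/\Delta$.

**BEL average.** The value is at least $T^{-2}\int_0^Te^{2\lambda_1t}dt$.

**BEL last.** With a final window $\Delta$, the value is at least $\Delta^{-1}e^{2\lambda_1(T-\Delta)}$.

**Gramian weighting.** As $\varepsilon\to0$ and $T\to\infty$, the value is at most $2\lambda^+(\mu)+o(1)$. Stable and neutral directions contribute nothing.

**Remark 3.2 (Brownian motion).** If $b=0$ and $\tau=T$, then (4) is linear in $t$ and $S^*$ is the exact score. This disagrees with the golden-ratio weighting in Lemma 3.1 of Pidstrigach et al. (2025). The conditional variance of $\int_0^1\alpha'dB$ given $B_1$ is $\int(\alpha')^2-(\int\alpha')^2$, which vanishes for linear $\alpha$. Their computation omits the correlation between the drift of the bridge and its driving noise.

## 4. Denoising Score Matching

Time reversal requires the gradient in the terminal variable. Define a *local marginal target* $R$ by Definition 2.1, with $\nabla_x$ replaced by $\nabla_y$ in (T1). Let $\rho_\varepsilon$ be the stationary density of (1). In stationarity, $\mathbb E[R\mid X_T]=\nabla\log\rho_\varepsilon(X_T)$.

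**Theorem 4.1.** *Let Assumption H hold with $\sigma=\mathrm{Id}$. Let $X$ be stationary, and suppose that $\rho_\varepsilon$ converges weakly to a measure $\mu$ carried by $\Lambda$. If $\log(1/\varepsilon)\le T\le\varepsilon^{-\theta}$, then every local marginal target satisfies*
$$
\liminf_{\varepsilon\to0}\ \varepsilon\,\mathbb E\big|R-\nabla\log\rho_\varepsilon(X_T)\big|^2\ge2\lambda^+(\mu).
$$
*An explicit first-order local marginal target attains this value.*

The proof is in Appendix A.5. Here the optimal second moment comes from the negative exponents. The true score accounts for the net contraction of volume, and the remainder is again $2\lambda^+(\mu)$.

## 5. Conclusion

For hyperbolic dynamics with small noise, entropy is the exact cost of estimating a score without bias from one trajectory. Higher derivatives and anticipating integrals cannot improve on a first-order formula with the right weighting. To go below this floor, a method must accept bias, use information away from the trajectory, or lose its validity or moment bound for other drifts.

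The lower bound over all local targets is proved only under Assumption H and for $T\le\varepsilon^{-\theta}$. Its extension to non-uniformly hyperbolic systems remains open.

## A. Proofs

### A.1. Proof of Proposition 2.4

The Gramian increases with $T$, so $g$ decreases. Consider the Malliavin matrix
$$
\mathcal M_{s,T}=\int_s^TJ_{T|t}\,\sigma\sigma^\top(X_t)\,J_{T|t}^\top\,dt=J_{T|s}\Gamma_{s,T}J_{T|s}^\top .
$$
Differentiating the first expression in $s$ gives
$$
-\partial_s\log\det\mathcal M_{s,T}=\operatorname{tr}\big(\sigma(X_s)^\top\Gamma_{s,T}^{-1}\sigma(X_s)\big).
$$
By stationarity,
$$
\int_1^Tg(t)\,dt=\mathbb E\log\det\mathcal M_{0,T}-\mathbb E\log\det\mathcal M_{0,1}. \tag{6}
$$
Thus $\lim g=\lim T^{-1}\mathbb E\log\det\mathcal M_{0,T}$.

**Lower bound.** For $T\ge2$, keep only the first and last units of time. This gives $\mathcal M_{0,T}\ge\kappa(\mathrm{Id}+J_{T|0}J_{T|0}^\top)$, where $\kappa$ is the smaller of the least eigenvalues of $\Gamma_{0,1}$ and $\mathcal M_{T-1,T}$.

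Over a unit interval, the suprema of $|J|$ and $|J^{-1}|$ have all moments, so $\mathbb E|\log\kappa|\le C$. Since $\det(\mathrm{Id}+JJ^\top)\ge\|\wedge J\|^2$, we obtain $\lim g\ge2\lambda^+$.

**Upper bound in case (ii).** For $M\ge0$ and $d>0$,
$$
\det(d\,\mathrm{Id}+JMJ^\top)=\sum_{i=0}^nd^{\,n-i}\operatorname{tr}\wedge^i(JMJ^\top)\le\|\wedge J\|^2\det(d\,\mathrm{Id}+M). \tag{7}
$$
Fix $h>0$. As $\nabla b$ is bounded, there is a constant $d=d(h)$ with $\mathcal M_{t,t+h}\le d\,\mathrm{Id}$. With $J=J_{t+h|t}$, we therefore have $\mathcal M_{0,t+h}\le d\,\mathrm{Id}+J\mathcal M_{0,t}J^\top$. By (7),
$$
\det(d\,\mathrm{Id}+\mathcal M_{0,t+h})\le2^n\|\wedge J\|^2\det(d\,\mathrm{Id}+\mathcal M_{0,t}).
$$
Iterating gives $\lim g\le h^{-1}\big(n\log2+2\,\mathbb E\log\|\wedge J_{h|0}\|\big)$. Let $h\to\infty$. ∎

### A.2. Rigidity of Paths with Fixed Endpoints

We use two standard facts about hyperbolic attractors (Fisher & Hasselblatt, 2019).

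- The splitting is Hölder continuous, with some exponent $\beta\in(0,1]$.
- The local centre-unstable manifolds lie in $\Lambda$. They form a continuous family of $C^1$ discs tangent to $\mathbb Rb\oplus E^u$.

Choose a time step so large that $\Phi$ expands $E^u$ by a factor of at least $4$, and the stable component of $\Phi w$ has length at most $|w|/4$ for every $w$. To lighten notation we take this step to be $1$; another value only changes constants. Linearising at a nearest point of $\Lambda$ and using the second fact gives
$$
\operatorname{dist}(\varphi_1z,\Lambda)\le\tfrac12\operatorname{dist}(z,\Lambda)\quad\text{for }z\text{ near }\Lambda .
$$

Set $\theta=\beta/20$ and $\eta=\varepsilon^{1/2-\theta}$. From now on, "quiet" means $\eta$-quiet, $\varepsilon$ is small, and $1\le T\le\varepsilon^{-\theta}$. Then
$$
\eta\le\varepsilon^{2/5},\qquad T^2\eta=o(r),\qquad Tr^\beta=o(1).
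$$
Under every $\mathbb P^a$, the noise is a martingale whose bracket grows at rate at most $C\varepsilon$. Hence
$$
\mathbb P^a(X\text{ is not quiet for }a)\le CT\exp(-c\varepsilon^{-2\theta}). \tag{8}
$$
If $\omega$ is quiet for $b$, Gronwall's inequality gives $|\omega_{s+t}-\varphi_t\omega_s|\le C\eta$ for $|t|\le1$. If it also starts near $\Lambda$, then
$$
\operatorname{dist}(\omega_t,\Lambda)\le Ce^{-ct}\operatorname{dist}(\omega_0,\Lambda)+C\eta. \tag{9}
$$

Fix $x$ with $\operatorname{dist}(x,\Lambda)\le r$. Let $Q$ be the set of paths from $x$ that are quiet for $b$. For a continuous path $V$, define
$$
N^+(V)=\sup_{|t-s|\le1}\frac{|V_t-V_s|}{1+s},\qquad N^-(V)=\sup_{|t-s|\le1}\frac{|V_t-V_s|}{1+T-s}.
$$
Doob's inequality on unit intervals and the summability of $(1+k)^{-2}$ give $\mathbb E\,N^\pm(W)^2\le C\varepsilon$.

**Lemma A.1.** *Fix $C_1$. Let $\omega\in Q$ and $|A_t-\nabla b(\omega_t)|\le C_1r$. Suppose that $d\xi_t=A_t\xi_t\,dt+dV_t$ and $\xi_0=\xi_T=0$. Then, for small $\varepsilon$,*
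$$
|\xi_t|\le C(1+t)^2N^+(V),\qquad|\xi_t|\le C(1+T-t)^2N^-(V).
$$

*Proof.* Write $N=N^+(V)$ and $\ell=\lfloor T\rfloor$. Let $y_k\in\Lambda$ be nearest to $\omega_k$. By (9), we have $|y_{k+1}-\varphi_1y_k|\le Cr$, and $|A_t-\nabla b(\varphi_{t-k}y_k)|\le Cr$ on $[k,k+1]$. Gronwall's inequality gives
$$
|\xi_{k+1}-\Phi_1(y_k)\xi_k|\le Cr|\xi_k|+C(1+k)N .
$$

Decompose $\xi_k=\xi_k^s+\zeta_k\,b(y_k)+\xi_k^u$ at $y_k$. Put $u_k=|\xi^u_k|$ and $w_k=\max(|\xi_k^s|,|\zeta_k|)$. The coefficient of $b$ is preserved by $\Phi_1$. By Hölder continuity of the splitting, with $\delta=Cr^\beta$,
$$
\begin{aligned}
u_{k+1}&\ge4u_k-\delta|\xi_k|-C(1+k)N,\\
w_{k+1}&\le w_k+\delta|\xi_k|+C(1+k)N.
\end{aligned}
$$

Let $H=\max_{k\le\ell}|\xi_k|/(1+k)^2$. Summing the second inequality from $w_0=0$ gives
$$
w_k\le(1+k)^2(\delta TH+CN).
$$
Since $\xi_T=0$, we have $u_\ell\le C(1+\ell)N$. Iterate the first inequality backwards from $\ell$, using $1+j\le(1+k)(1+j-k)$ for $j\ge k$. This gives
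$$
u_k\le C(1+k)^2(\delta H+N).
$$
Thus $H\le C\delta TH+CN$. As $\delta T\to0$, we conclude that $H\le CN$. Gronwall's inequality extends the bound to non-integer times.

For the second bound, reverse time and exchange $E^s$ with $E^u$. Attraction was used only to keep $\omega$ within $Cr$ of $\Lambda$, and this property is unaffected by the reversal. ∎

### A.3. Unbiasedness on Each Branch

For $\omega,\omega'\in Q$, write $\omega\sim\omega'$ if $\omega_T=\omega'_T$ and $\|\omega-\omega'\|_\infty\le4r$. Their difference $\xi$ satisfies the hypotheses of Lemma A.1, with
$$
A_t=\int_0^1\nabla b(\omega_t+s\xi_t)\,ds,\qquad V=W'-W .
$$
So in fact $\|\omega-\omega'\|_\infty\le CT^2\eta\le r$. Therefore $\sim$ is an equivalence relation, and its classes are the *branches*.

For a path functional $F$, let $\overline F$ denote its average over the branch under the bridge law $\mathbb P^b(\,\cdot\mid X_T)$. The proof below shows that each endpoint has finitely many branches. Hence $\overline F$ is defined almost everywhere on $Q$, and it is a conditional expectation there.

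**Lemma A.2.** *Let $D$ be the difference of two local targets, or of two local marginal targets. Then, uniformly in $x$ and $T$,*
$$
\mathbb E^b\big[\,|\overline{D^b}|\,;Q\big]\le\exp(-c\varepsilon^{-2\theta}).
$$

*Proof.* **Step 1: reference curves.** Choose a smooth $\psi\ge0$ supported in $(-1,1)$ whose integer translates sum to one. Consider all curves
$$
\gamma_t=\sum_{k=0}^{\lceil T\rceil}\psi(t-k)\,\varphi_{t-k}(z_k),\qquad z_k\in\eta\mathbb Z^n,\quad\operatorname{dist}(z_k,\Lambda)\le1 .
$$
Their derivatives of each order are uniformly bounded. Their number is at most $\exp(CT\log(1/\varepsilon))$.

Every $\omega\in Q$ lies within $C\eta\le r$ of one of these curves. To see this, extend $\omega$ past $T$ by the flow and round each $\omega_k$ to the lattice.

For each $\gamma$, define
$$
U_\gamma=\{\omega\in Q:\|\omega-\gamma\|_\infty\le r\},\qquad E_\gamma=\{\omega\in Q:\|\omega-\gamma\|_\infty\le2r\},
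$$
and let $F_\gamma=\{y:\mathbb P^b(U_\gamma\mid X_T=y)>0\}$. If $\omega\in U_\gamma$ ends at $y$, its branch is exactly $E_\gamma\cap\{X_T=y\}$. Every branch of positive conditional probability has this form for some $\gamma$ with $y\in F_\gamma$. Consequently,
$$
\mathbb E^b\big[\,|\overline{D^b}|\,;Q\big]\le\sum_\gamma\ \sup_{|f|\le\mathbf 1_{F_\gamma}}\mathbb E^b\big[D^b\cdot f(X_T)\,;E_\gamma\big]. \tag{10}
$$

**Step 2: a drift with one branch.** Fix $\gamma$. Let $\chi$ be a smooth cutoff equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. Set
$$
L_t(z)=b(\gamma_t)+\nabla b(\gamma_t)(z-\gamma_t),\qquad
a_t(z)=L_t(z)+\chi\big(|z-\gamma_t|/r\big)\big(b(z)-L_t(z)\big).
$$
Then $a=b$ within $3r$ of $\gamma$. By Taylor's formula,
$$
|\nabla a_t(z)-\nabla b(\gamma_t)|\le Cr\quad\text{for all }z\in\mathbb R^n. \tag{11}
$$
In particular, $a\in\mathcal B$ and $\|a\|_k\le C_kr^{-k}$. By (T3), $\mathbb E^a|D^a|^2\le\exp(C\varepsilon^{-\theta})$.

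We claim that every path $\omega'$ from $x$ that is quiet for $a$ and ends in $F_\gamma$ belongs to $E_\gamma$. Choose $\omega\in U_\gamma$ with the same endpoint. It is quiet for $a$ as well, because $a=b$ along it.

The difference $\xi=\omega'-\omega$ solves a linear equation with coefficient $\int_0^1\nabla a_t(\omega_t+s\xi_t)\,ds$. By (11), this coefficient is within $Cr$ of $\nabla b(\omega_t)$, *however large $\xi$ may be*. Lemma A.1 gives $\|\xi\|_\infty\le CT^2\eta\le r$.

So $\omega'$ stays within $2r$ of $\gamma$, where $a=b$. It is therefore quiet for $b$, which proves the claim.

**Step 3: comparison.** By uniqueness for the stopped equation, $\mathbb P^a$ and $\mathbb P^b$ agree on $E_\gamma$. The $r$-tube of a path in $E_\gamma$ lies within $3r$ of $\gamma$, so (T2) gives $D^a=D^b$ on $E_\gamma$. By (T1), $\mathbb E^a[D^a\cdot f(X_T)]=0$. For $|f|\le\mathbf 1_{F_\gamma}$, we thus have
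$$
\mathbb E^b\big[D^b\cdot f(X_T)\,;E_\gamma\big]=-\mathbb E^a\big[D^a\cdot f(X_T)\,;E_\gamma^c\big].
$$
By Step 2, only paths that are not quiet for $a$ contribute on the right. By Cauchy–Schwarz and (8), the right side is at most $\exp(C\varepsilon^{-\theta}-c\varepsilon^{-2\theta})$.

The sum in (10) has at most $\exp(C\varepsilon^{-\theta}\log(1/\varepsilon))$ terms, and the lemma follows. ∎

### A.4. Proof of Proposition 2.6

**Step 1: a decaying adjoint solution.** For $z\in\Lambda$, put $q_t=\Phi_t(z)^{-\top}\Pi(z)v$. For $t\le t'$ we have $\Pi_{t'}\Gamma_t\Pi_{t'}\le\Pi_{t'}$. Letting $t'\to\infty$ and then $t\to\infty$ gives
$$
\int_0^\infty|\sigma(\varphi_tz)^\top q_t|^2dt\le v^\top\Pi(z)v=q_0\cdot v. \tag{12}
$$

For $w\in E^s\oplus\mathbb Rb$, we have $|q_0\cdot w|=|q_t\cdot\Phi_tw|\le C|q_t||w|$. By (12), $q_0$ must annihilate $E^s\oplus\mathbb Rb$. Every covector with this property decays exponentially under $\Phi_t^{-\top}$, because $E^u$ contracts backwards in time. Hence $|q_t|\le Ce^{-ct}$, uniformly in $z$.

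It also follows that
$$
v^\top\Pi(z)v=\max_{q\,\perp\,E^s\oplus\mathbb Rb}\Big(2q\cdot v-\int_0^\infty|\sigma^\top\Phi_t^{-\top}q|^2dt\Big).
$$
Indeed, "$\ge$" follows from $v^\top\Pi_tv\ge2q\cdot v-q^\top\Gamma_tq$, and "$\le$" follows from (12). The integral converges uniformly and defines a positive definite form on a continuous bundle. So $\Pi$ is continuous on $\Lambda$.

**Step 2: a statistic that is almost constant on branches.** Fix $h\ge1$ and define, pathwise,
$$
Z=\varepsilon^{-1/2}\int_0^hq_t\cdot dW_t .
$$
Let $\omega\sim\omega'$, with difference $\xi$ and coefficient $A_t$ as in A.3. Put $\bar A_t=\nabla b(\varphi_tz)$. Since $q_t'=-\bar A_t^\top q_t$ and $\xi_0=0$,
$$
\sqrt\varepsilon\,\big(Z(\omega')-Z(\omega)\big)=q_h\cdot\xi_h-\int_0^hq_t\cdot(A_t-\bar A_t)\xi_t\,dt .
$$
On $[0,h]$ we have $|A_t-\bar A_t|\le C_hr$. Lemma A.1 therefore gives
$$
|Z(\omega')-Z(\omega)|\le\big(Ch^2e^{-ch}+C_hr\big)\,\varepsilon^{-1/2}\big(N^+(W)+N^+(W')\big). \tag{13}
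$$

Let $Z_m$ be $Z$ clipped to $[-m,m]$, and set $\widehat Z=\overline{Z_m}\,\mathbf 1_Q$. Clipping preserves (13). Average (13) over $\omega'$ in the branch of $\omega$, and use (8), $\mathbb E\,N^+(W)^2\le C\varepsilon$ and $\mathbb EZ^4\le C$. We obtain
$$
\|\widehat Z-Z\|_{L^2}\le C\big(h^2e^{-ch}+m^{-1}\big)+o(1). \tag{14}
$$

**Step 3: testing the target.** Let $S^0$ be the local target (2) with $\alpha_t=(t\wedge1)\,\mathrm{Id}$. By Itô's isometry,
$$
\begin{aligned}
\sqrt\varepsilon\,\mathbb E[(v\cdot S^0)Z]&=\int_0^1q_t\cdot\Phi_t(z)v\,dt+o(1)=q_0\cdot v+o(1),\\
\mathbb EZ^2&\le q_0\cdot v+o(1),
\end{aligned}
$$
where the second line uses (12).

The variable $\widehat Z$ is bounded by $m$ and constant on branches. Lemma A.2 therefore allows us to replace $S$ by $S^0$ when testing against it:
$$
\begin{aligned}
\varepsilon\,\mathbb E(v\cdot S)^2&\ge2\sqrt\varepsilon\,\mathbb E[(v\cdot S)\widehat Z]-\mathbb E\widehat Z^2\\
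&=2\sqrt\varepsilon\,\mathbb E[(v\cdot S^0)\widehat Z]-\mathbb E\widehat Z^2+o(1)\\
&\ge v^\top\Pi(z)v-C\big(h^2e^{-ch}+m^{-1}\big)-o(1).
\end{aligned}
$$
The last step uses (14) and $\varepsilon\,\mathbb E|S^0|^2\le C$. All errors are uniform over the stated range. Let $\varepsilon\to0$ and then $h,m\to\infty$. ∎

### A.5. Proof of Theorem 4.1

Let $\Pi_t^-$ and $\Pi^-$ be the inverse Gramians of the reversed drift $-b$. Let $\lambda^-(\mu)$ be the mean sum of its positive exponents. The proof of Proposition 2.4 in case (ii) applies to $-b$ and gives
$$
\int\operatorname{tr}\Pi^-\,d\mu=2\lambda^-(\mu).
$$
Step 1 of A.4 uses only hyperbolicity, so it applies to $-b$ as well.

**The true score.** The density $\rho_\varepsilon$ has finite Fisher information, and its score is the $L^2(\rho_\varepsilon)$-projection of $2b/\varepsilon$ onto gradients (Bogachev & Röckner, 1995). Integration by parts and Liouville's formula give
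$$
\varepsilon\int|\nabla\log\rho_\varepsilon|^2\rho_\varepsilon=-2\int(\operatorname{div}b)\,\rho_\varepsilon\longrightarrow2\lambda^-(\mu)-2\lambda^+(\mu).
$$
It remains to show that the optimal limit of $\varepsilon\,\mathbb E|R|^2$ is $2\lambda^-(\mu)$.

**Upper bound.** Let $M$ be a $C^1$ matrix path on $[T-\tau,T]$, determined by $X_{T-\tau}$, with $M_{T-\tau}=0$ and $M_T=\mathrm{Id}$. Define
$$
R^M=\varepsilon^{-1/2}\int_{T-\tau}^T\big(\nabla a_t(X_t)M_t-M_t'\big)^\top dB_t .
$$
Apply Girsanov's theorem to the shifted path $X_t+\delta M_tv$ and differentiate at $\delta=0$. This gives $\mathbb E^a[f(X_T)R^M]=-\mathbb E^a[\nabla f(X_T)]$ for $f\in C_c^\infty$, as in Wang (2014). So $R^M$ is unbiased.

Take $\tau$ as in (4). Choose $M_{T-\tau+t}=\Phi_t\Gamma_t\Gamma_\tau^{-1}\Phi_\tau^{-1}$, with all factors evaluated at $X_{T-\tau}$. The argument of Proposition 2.5 gives (T2), (T3) and
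$$
\varepsilon\,\mathbb E|R^M|^2=\mathbb E\operatorname{tr}\big(\Phi_\tau^{-\top}\Gamma_\tau^{-1}\Phi_\tau^{-1}\big)+o(1)=\mathbb E\operatorname{tr}\Pi^-_\tau(\varphi_\tau X_{T-\tau})+o(1).
$$
Now $\varphi_\tau X_{T-\tau}-X_T\to0$ in probability, and $\Pi_\tau^-$ decreases in $\tau$. Hence the upper limit is at most $2\lambda^-(\mu)$.

**Lower bound.** By stationarity, (8) and (9), we have $\operatorname{dist}(X_0,\Lambda)\le r$ with probability tending to one. On this event we apply Lemma A.2 conditionally on $X_0$.

Fix $h\ge1$. Let $z\in\Lambda$ be a measurably chosen nearest point to $X_{T-h}$, and put $y=\varphi_hz$. Define
$$
q_t=-\Phi_{t-T}(y)^{-\top}\Pi^-(y)v,\qquad Z=\varepsilon^{-1/2}\int_{T-h}^Tq_t\cdot dW_t .
$$
The integrand is known at time $T-h$, and $|q_t|\le Ce^{-c(T-t)}$.

Let $R^0=R^M$ with $M_t=(t-T+1)\,\mathrm{Id}$ on $[T-1,T]$. Itô's isometry, the adjoint equation for $q$, and (12) for $-b$ give
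$$
\sqrt\varepsilon\,\mathbb E[(v\cdot R^0)Z]=\mathbb E[v^\top\Pi^-(y)v]+o(1),\qquad\mathbb EZ^2\le\mathbb E[v^\top\Pi^-(y)v].
$$

For two paths in the same branch, the points $z$ differ by $O(r)$. By continuity of $\Pi^-$ on $\Lambda$, the two integrands $q$ differ by $o(1)$ in $C^1$. Integration by parts shows that exchanging them changes $Z$ by $o(1)\,\varepsilon^{-1/2}N^-(W)$.

With a common integrand, repeat Step 2 of A.4. Since $\xi_T=0$, the only boundary term is $-q_{T-h}\cdot\xi_{T-h}$. The second estimate of Lemma A.1 gives (13), with $N^-$ in place of $N^+$ and $o(1)$ in place of $C_hr$. So (14) holds, where we set $\widehat Z=0$ if $\operatorname{dist}(X_0,\Lambda)>r$.

The law of $y$ converges to $\mu$. Step 3 of A.4, with $R^0$ as the reference target, now yields
$$
\liminf_{\varepsilon\to0}\varepsilon\,\mathbb E(v\cdot R)^2\ge\int v^\top\Pi^-v\,d\mu .
$$
Summing over an orthonormal basis completes the proof. ∎

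## B. Related Work

Formula (2) goes back to Bismut (1984) and Elworthy & Li (1994). The control formulation used in Theorem 3.1 is discussed by Arnaudon & Thalmaier (2010). Fournié et al. (2001) observed that the weight of least variance is the conditional expectation of any other weight. Theorem 2.2 measures the gap between that ideal and what a local rule can achieve.

The closest work is Pidstrigach et al. (2025), which introduced the regression method and posed the variance problem for $\alpha$. Howard et al. (2025) discuss the growth of the Jacobian and ways to temper it. Their targets involve the learned control, so they fall outside Definition 2.1. Sun et al. (2026) compute the asymptotic variance of a particular BEL score estimator, and Mirafzali & Marinescu (2026) survey score identities. We know of no earlier lower bound over all local targets beyond the Fisher information of the endpoint.

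The link between minimal control energy and unstable exponents is classical for linear systems, where it is a form of Bode's integral (Iglesias, 2002; Braslavsky et al., 2007). Proposition 2.4 is a stationary version of this link, and we do not regard its idea as new. Cancelling unstable perturbations through the noise is central to Hairer & Mattingly (2006). Shadowing has been used to stabilise sensitivities of chaotic systems (Wang et al., 2014), and Lemma A.1 is an estimate of shadowing type.

The new step is Lemma A.2, which turns unbiasedness over a class of drifts into unbiasedness on each branch of a single drift. Its logic resembles constrained risk inequalities in statistics (Brown & Low, 1996), where unusually good performance at one model forces very poor performance at another.
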